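\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PRA}{\mathrm{PRA}}
\newcommand{\IS}{\mathrm{I}\Sigma_2}
\newcommand{\J}[1]{\mathsf{#1}}
\newcommand{\ar}[1]{\llbracket #1\rrbracket}
\newcommand{\val}[1]{\lfloor #1\rfloor}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\cons}{\mathbin{::}}
\newcommand{\Env}{\mathit{Env}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\To}{\Longrightarrow}
\newcommand{\case}[1]{\par\smallskip\noindent{\it #1}}

\title{Characterizing the Closed-World Properties of LF Specifications\\
that Totality Checking Can Prove}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
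\maketitle

\begin{abstract}
Properties of specifications in the Edinburgh Logical Framework (LF) are
often established, as in the Twelf system, by checking that a relation is
total. This method is confined to statements of the form $\forall\exists$
and cannot refer to contexts explicitly. We determine what it can prove
about closed objects. We work with a calculus of totality proofs, modelled
on the meta-logic behind Twelf, that has regular worlds, case analysis by
pattern unification and lexicographic recursion on subterms. For every LF
signature, we show that a $\forall\exists$ assertion about closed objects
has a totality proof if and only if its arithmetization is provable in
$\IS$, the fragment of arithmetic with $\Sigma_2$ induction. It has a
totality proof without lexicographic orders if and only if its
arithmetization is provable in primitive recursive arithmetic. The main
step is to verify, by totality checking itself, a two-way translation
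between dependently typed objects of any order and their numerical codes.
We show that the characterization fails for assertions in open worlds,
although each such assertion has an equivalent closed form to which it
applies.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Edinburgh Logical Framework (LF) \cite{hhp} represents the syntax and
the derivations of a formal system by dependently typed $\lambda$-terms. A
property of the system then becomes a statement about the inhabitants of LF
types. Type preservation, for example, says that for every typing derivation
and every evaluation derivation there is a further typing derivation. In the
Twelf system \cite{twelf}, such a statement is proved by writing a logic
program that computes the last derivation from the first two, and by
checking that this program is total.

Totality checking looks weak when compared with ordinary mathematical
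reasoning. Every lemma must have the form $\forall\exists$. The context of
bound variables is implicit and is described only by a regular pattern, so
that a lemma cannot enumerate the variables in scope or test whether two of
them differ. Southern and Nadathur \cite{source} end their study of the
translation of LF into predicate logic by noting that totality checking
yields no explicit proofs, and they propose translating it into a logic that
does. Wang and Nadathur \cite{wang} describe a translation of this kind, and
Nadathur and Southern \cite{logic} have developed a logic for reasoning
about LF directly. These efforts raise the converse question. Which
properties that have explicit proofs can also be established by totality
checking?

Earlier work answers this question for particular arguments. Abel \cite{abel}
proves normalization for the simply typed $\lambda$-calculus in Twelf.
Sch\"urmann and Sarnat \cite{slr} show how to express certain proofs by
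logical relations, and Crary \cite{crary} shows how to pass between implicit
and explicit contexts for particular encodings. In the other direction,
Sarnat and Sch\"urmann \cite{lpi,sarnat} examine the limits of lexicographic
structural induction through ordinal analysis. Their work leads one to
expect that totality checking is no stronger than $\IS$. A bound on the
available induction does not, however, say which theorems are provable,
since the restrictions on formulas and contexts could exclude many that lie
below it.

We show that, for assertions about closed objects, they exclude none. There
are three contributions.
\begin{enumerate}
\item For an arbitrary LF signature, we relate objects to numerical codes
  and show by totality checking that LF typing agrees with type checking on
  codes. The signature may use dependent types and binding at any order.

\item We deduce that an assertion about closed objects has a totality proof
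  exactly when $\IS$ proves it, and has one without lexicographic orders
  exactly when primitive recursive arithmetic proves it
  (Theorem~\ref{thm:main}). The direction from totality proofs to
  arithmetic makes the expected bound precise. The new direction is the
  converse.

\item We show that the converse fails for assertions in open worlds, and
  that each of these can be restated so that the theorem applies to it.
\end{enumerate}
These results concern a calculus that we define below, following
Sch\"urmann's meta-logic $\mathcal{M}_2^+$ \cite{schurmann}. We do not
analyze the implementation of Twelf.

The next section describes totality proofs, and Section~\ref{sec:sound}
translates them into arithmetic. Section~\ref{sec:arith} begins the converse
by treating statements about numbers. Section~\ref{sec:codes} relates LF
objects to their codes, and Section~\ref{sec:typing} does the same for
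typing judgments. Section~\ref{sec:main} assembles the characterization and
draws some consequences. We conclude in Section~\ref{sec:conclusion}.

\section{Reasoning about LF Specifications}
\label{sec:lf}

This section fixes the statements that we consider and the rules for proving
them.

\subsection{Canonical LF}

We use the presentation of LF in which all expressions are $\beta$-normal
and $\eta$-long, and substitution restores this form \cite{hl}. A type has
the shape $\Pi x_1{:}A_1\ldots\Pi x_k{:}A_k.P$, where $P=a\,\vec N$ is a
base type. We call $a$ the \emph{family} of the type and of its objects. For
a list of declarations $\Theta$, we write $\theta:\Theta$ when $\theta$ is a
well-typed substitution for its variables, and $U[\theta]$ for the result of
applying $\theta$ to $U$. We leave $\eta$-expansions implicit.

\emph{Subordination} is the least preorder on families in which $a$ is below
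$b$ whenever the kind of $b$, or a type of family $b$, has an argument of
family $a$. Here we count all the types occurring in the signature, the
worlds and the assertions under consideration. An object of family $b$
contains no variable of family $a$ unless $a$ is subordinate to $b$. We use
this strengthening property along with the usual weakening, substitution and
inversion properties of canonical LF \cite{hl}.

\subsection{Worlds and Assertions}

A \emph{block schema} has the form $\J{some}\ \Theta\ \J{block}\ \Xi$, and
its instances are the \emph{blocks} $\Xi[\theta]$ for $\theta:\Theta$. A
\emph{world} $W$ is a finite set of block schemas. A \emph{$W$-context} is a
valid context divided into blocks, each labelled by a schema of $W$ and a
substitution $\theta$ that is well typed in the preceding part of the
context. If each $\theta$ is only required to be well typed in the whole
context, we speak of a \emph{loose} $W$-context.

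An \emph{assertion} consists of a world $W$ and an expression
$\forall\Delta.\exists\Delta'$, where $\Delta,\Delta'$ is a valid context.
It is true if, for every $W$-context $\Gamma$ and every $\delta:\Delta$ in
$\Gamma$, there is a $\delta':\Delta'[\delta]$ in $\Gamma$. We call $\delta$
the inputs and $\delta'$ the outputs. When $W$ is empty, the assertion
concerns closed objects only, and we call it a \emph{closed-world}
assertion. Closed objects may of course contain abstractions and
hypothetical derivations.

We often write an assertion as
$J_1,\ldots,J_r\To\exists\vec x.\,J'_1,\ldots,J'_s$. This means that the
inputs are the free variables together with objects of the types $J_i$, and
that the outputs are $\vec x$ together with objects of the types $J'_i$.

\subsection{Totality Proofs}

A \emph{totality proof} of an assertion over a signature $\Sigma$ first
extends $\Sigma$ with new families and with constants of these new families.
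It then gives a finite sequence of groups of assertions, the last of which
contains the one to be proved. The assertions in a group share a world. If
they are to be used recursively, each designates a tuple of $k$ inputs,
where $k\geq1$ is fixed for the group.

Every assertion $\forall\Delta.\exists\Delta'$ must have a derivation. A
state in this derivation is a context $\Psi$, in which some blocks of the
world are \emph{marked}, together with a substitution $\rho:\Delta$ in
$\Psi$. Marked variables stand for variables of the implicit context, and
the others stand for arbitrary objects. Initially $\Psi$ is $\Delta$ and
$\rho$ is the identity. There are three rules.

\case{Witness.} Finish by exhibiting a $\delta':\Delta'[\rho]$ in $\Psi$.

\case{Call.} Choose an assertion $\forall\Delta_1.\exists\Delta'_1$ of this
or an earlier group whose world $W_1$ contains the current one. Choose a
sequence $\Xi$ of blocks of $W_1$ and inputs $\delta:\Delta_1$ in
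$\Psi,\Xi$. Add the declarations of $\Delta'_1[\delta]$ to $\Psi$,
abstracted over $\Xi$. Variables of $\Xi$ that subordination excludes from
an output are left out of its abstraction. We say that the call is made
\emph{under} $\Xi$.

\case{Split.} Choose an unmarked variable $y:\Pi\Xi.P$. Consider each
possible head $h$ of its family: a constant, a variable of $\Xi$, or a
variable in a new marked block with new variables for its $\J{some}$ part.
Introduce variables for the arguments of $h$, abstracted over $\Xi$ as
above. Equate $y$ with the resulting object, and $P$ with the type of its
body. Solve these equations by pattern unification \cite{miller}, postponing
those that are not yet patterns. Marked variables are rigid, except that two
of them in the same position of the same schema can be equated by
identifying their blocks and labels. For each $h$ the outcome must be a
clash or a well-typed most general unifier with no equations left over.
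Continue the derivation for each unifier.

\smallskip
A call to an assertion of the same group is \emph{recursive}. Its designated
inputs must be lexicographically smaller than those of $\rho$, or else equal
to them with the called assertion coming earlier in the group. Here $N$ is
smaller than $M$ if it is obtained from $M$ by passing at least once to an
argument of a rigid head, instantiating abstractions along the way with
marked variables or variables of $\Xi$. A totality proof is \emph{simple} if
$k=1$ in every recursive group.

In Twelf terms, the branches of a derivation are clauses, calls are
subgoals, splitting is coverage checking \cite{coverage}, and the condition
on recursion is termination checking \cite{rohwedder}. A case analysis on an
output is written in Twelf by means of an auxiliary lemma.

We use three familiar devices without further comment. Disjunction and
falsity are represented by new families with several constructors or with
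none. For a type $T$, the judgment $u=u'$ is a new family whose only
constructor has the type $\Pi u{:}T.\,u=u$, so that splitting it unifies $u$
and $u'$. Finally, several calls can be made under the same $\Xi$, by
applying the outputs of the earlier ones to the variables of $\Xi$.

\section{From Totality Proofs to Arithmetic}
\label{sec:sound}

We now recall the two theories that appear in the characterization and show
that they can reproduce totality proofs.

\subsection{Two Fragments of Arithmetic}

Primitive recursive arithmetic, $\PRA$, is the first-order theory with a
symbol and defining equations for each primitive recursive function, and
with induction for quantifier-free formulas. The theory $\IS$ adds induction
for $\Sigma_2$ formulas. It also proves induction for $\Pi_2$ formulas
\cite{hp}.

Represent an ordinal $\alpha<\omega^k$ by its $k$ coefficients, most
significant first, and put
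$(\beta+\omega^{i+1})[x]=\beta+\omega^i\cdot(x+1)$. The $j$-th iterate of
the fast-growing function $F_\alpha$ is the function $G_k(\alpha,j,x)$ given
by
\[
G_k(\alpha,0,x)=x,\qquad G_k(\alpha,j+1,x)=G_k(\alpha,j,y),\qquad
y=\begin{cases}
x+1&\text{if }\alpha=0,\\
G_k(\beta,x+1,x)&\text{if }\alpha=\beta+1,\\
G_k(\alpha[x],1,x)&\text{otherwise.}
\end{cases}
\]
Let the quantifier-free formula $C_k(\vec u,w)$ say that $w$ is a sequence
of argument--value pairs, each justified from earlier ones by these
equations, whose last pair has the arguments $\vec u$. We rely on four
published results.
\begin{enumerate}
\item[(F1)] A quantifier-free theorem of $\PRA$ can be derived from the
  defining equations, the equality axioms and $x+1\neq0$ by propositional
  reasoning, substitution and the quantifier-free induction rule. This is a
  standard consequence of Herbrand's theorem.
\item[(F2)] If $\varphi$ is $\Pi_2$ and $\PRA$ proves $\varphi(0)$ and
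  $\forall x(\varphi(x)\to\varphi(x+1))$, then $\PRA$ proves
  $\forall x\,\varphi(x)$ \cite{parsons}.
\item[(F3)] Every $\Pi_2$ theorem of $\IS$ is provable in
  $\PRA+\forall\vec u\,\exists w\,C_k(\vec u,w)$ for some $k$
  \cite{sommer,beklemishev}.
\item[(F4)] If $\PRA$ proves
  $\forall x\exists\vec y\forall w\,\psi(x,\vec y,w)$ with $\psi$
  quantifier-free, then it proves a finite disjunction
  $\bigvee_{l}\psi(x,\vec t_l(x,w_1,\ldots,w_{l-1}),w_l)$ for some terms
  $\vec t_l$. This is the form of Herbrand's theorem in \cite{kpt}, which
  applies because $\PRA$ has a universal axiomatization.
\end{enumerate}

\subsection{The Translation}

Type checking in canonical LF is primitive recursive. The truth of an
assertion $\A$ is therefore expressed by a $\Pi_2$ sentence $\A^\sharp$, its
\emph{arithmetization}. The properties of LF listed in Section~\ref{sec:lf}
are proved by an induction on simple types followed by an induction on
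derivations. Only finitely many simple types arise for a fixed signature and
a fixed totality proof, and the remaining inductions are instances of (F2).
These properties are thus available in $\PRA$.

We prove soundness for loose contexts, since this will be useful in
Section~\ref{sec:main}.

\begin{theorem}\label{thm:sound}
If $\A$ has a totality proof, then $\IS$ proves that $\A$ holds in all loose
contexts of its world, and hence proves $\A^\sharp$. If the totality proof
is simple, then $\PRA$ suffices.
\end{theorem}
\begin{proof}
We treat the groups in order. Consider a recursive group with $g$
assertions, numbered from $0$. The size of an object is the number of heads
in it. The \emph{measure} of inputs for the $i$-th assertion is the tuple of
sizes of the designated ones, with the last size $s$ replaced by $gs+i$. Let
$\Phi(\mu)$ be the $\Pi_2$ formula saying that, in every loose context, all
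inputs of measure $\mu$ have outputs.

A realization of a state $(\Psi,\rho)$ is a loose context $\Gamma$ together
with a $\psi:\Psi$ in $\Gamma$ that maps each marked block to a block of
$\Gamma$ with the corresponding label. We show by an external induction on
the derivation that $\PRA$ proves the following for each state. If the
earlier groups hold, $(\Gamma,\psi)$ is a realization, and $\Phi(\nu)$ holds
for all $\nu$ lexicographically below the measure of $\rho[\psi]$, then
$\rho[\psi]$ has outputs.

\case{The rule is Witness.} Apply $\psi$ to the witness.

\case{The rule is Call.} The context $\Gamma,\Xi[\psi]$ is a loose context
of the world of the called assertion. If the call is recursive, the measure
of $\delta[\psi]$ is below that of $\rho[\psi]$, because replacing variables
by variables preserves size. In either case there are outputs for
$\delta[\psi]$. Strengthening and abstracting them extends $\psi$ to a
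realization of the next state.

\case{The rule is Split.} By inversion, the body of $y[\psi]$ has one of the
listed heads, so $\psi$ extends to a solution of the equations for that
head. Each of the finitely many unification steps preserves solutions. For
the step that identifies blocks, this is because a variable of $\Gamma$ lies
in just one block. The outcome is therefore not a clash, and $\psi$ factors
through the unifier, giving a realization of the next state.

\smallskip
For the initial states this yields $(\forall\nu<\mu.\,\Phi(\nu))\to\Phi(\mu)$.
We obtain $\forall\mu.\,\Phi(\mu)$ by $k$ nested inductions on the
components of $\mu$. Each induction formula says that $\Phi$ holds below a
given tuple, and so is $\Pi_2$. The argument is thus available in $\IS$. If
the totality proof is simple, the earlier groups are theorems of $\PRA$ and
a single use of (F2) suffices. A group without recursion needs no induction.
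\end{proof}

\section{Arithmetic within Totality Proofs}
\label{sec:arith}

The converse begins with statements that mention only numbers. We add a
family $\J{num}$ with zero and successor. All families introduced in this
section are new, and the lemmas hold in any world whose blocks declare no
variables of these families.

For each primitive recursive symbol $f$ that we need, we add a family for
the graph of $f$, with one constructor for each clause of its definition.
Every graph is total and functional. These two assertions are proved in the
order in which the symbols are defined, by calls in the case of composition
and by recursion on one number in the case of primitive recursion. We also
add the usual inductive family for inequality of numbers. Recursion on one
number shows that any two numbers are equal or unequal, and that no number
is unequal to itself.

A \emph{table} for a quantifier-free formula $\varphi$ consists of a number
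for each of its subterms, together with objects of the graph families that
relate these numbers. We let $\ar\varphi$ be a new family indexed by the
variables of $\varphi$. It has one constructor for each truth assignment to
the atoms that satisfies $\varphi$. The arguments of this constructor are a
table and, for each atom, an equality or an inequality as the assignment
demands.

\begin{lemma}\label{lem:pra}
If $\PRA$ proves the quantifier-free formula
$\varphi_1\wedge\cdots\wedge\varphi_r\to\psi$, then
$\ar{\varphi_1},\ldots,\ar{\varphi_r}\To\ar\psi$ has a simple totality
proof.
\end{lemma}
\begin{proof}
Suppose first that $\psi$ follows propositionally from the $\varphi_i$ and
some instances of the axioms in (F1). Split the inputs $\ar{\varphi_i}$.
Compute a table for all the formulas involved, and use functionality to
identify the numbers assigned to repeated terms. Then decide each atom. In a
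branch whose truth assignment satisfies $\psi$, we have a witness. Any other
branch falsifies a $\varphi_i$ or an axiom instance. In the first case, some
atom has been shown both true and false. In the second, splitting the
available equalities and using the constructors and functionality of the
graphs gives the same result, or a clash between zero and a successor.
Irreflexivity closes these branches.

In general, we show by induction on a derivation given by (F1) that
${}\To\ar\chi$ has a simple totality proof for each of its lines $\chi$.
Axioms and propositional steps are covered by the preceding paragraph. For a
substitution step, compute the substituted terms and call the earlier
assertion on their values. For the induction rule, split the induction
variable, and in the successor case combine a recursive call with the
assertion for the step. One more propositional step gives the lemma.
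\end{proof}

This lemma justifies two conventions. First, a primitive recursive term $t$
used as an index of a judgment abbreviates a variable $n$ together with an
object of type $\ar{t=n}$. We can compute such terms and replace them by
provably equal ones. We say that such steps are made \emph{by arithmetic}.
Second, we may use \emph{recursion on a number} $n$, making recursive calls
at any $n'$ for which we have $\ar{n'<n}$. To do so, add inputs $f$ and
$\ar{n<f}$, and designate and split $f$. The case of zero is impossible. If
$f$ is the successor of $f'$, arithmetic gives $\ar{n'<f'}$. This is a
simple recursion.

\begin{lemma}\label{lem:pitwo}
Let $\varphi$ be quantifier-free. If $\IS$ proves
$\forall x\exists y\,\varphi(x,y)$, then
${}\To\exists y.\,\ar{\varphi(x,y)}$ has a totality proof. If $\PRA$ proves
the same sentence, there is a simple totality proof.
\end{lemma}
\begin{proof}
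We first prove ${}\To\exists w.\,\ar{C_k(\alpha,j,x,w)}$, designating the
$k$ coefficients of $\alpha$ followed by $j$. Split $j$ and the
coefficients, which selects an equation for $G_k$. Each occurrence of $G_k$
on its right side has smaller designated inputs, so recursive calls provide
sequences for these occurrences. By arithmetic, joining the sequences and
adding one pair gives $w$.

By (F3), for some $k$ the theory $\PRA$ proves
$\forall x\,\exists\vec u,y\,\forall w\,(C_k(\vec u,w)\to\varphi(x,y))$.
By (F4) and definition by cases, there are terms $\vec t_l$ and $s$ such
that $\PRA$ proves
\[
\bigwedge_{l=1}^{r}C_k(\vec t_l(x,w_1,\ldots,w_{l-1}),w_l)\ \to\
\varphi(x,s(x,w_1,\ldots,w_r)).
\]
We obtain $w_1,\ldots,w_r$ by successive calls and conclude by
Lemma~\ref{lem:pra}. If the sentence is a theorem of $\PRA$, the same
argument applies with no conjuncts, and $G_k$ is not needed.
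\end{proof}

\section{Relating LF Objects to Their Codes}
\label{sec:codes}

Lemma~\ref{lem:pitwo} produces the code of an output from the code of an
input. A totality proof, however, is given an LF object and must return one.
In this section we define, within LF, when a code evaluates to an object. We
evaluate codes in explicit environments whose entries may be arbitrary
objects. The basic properties of evaluation then require no knowledge of the
implicit context.

\subsection{Templates and Environments}

We first add to $\Sigma$ a family $\J{ty}$ and, for every family
$a:\Pi\Theta.\mathit{Type}$ including $\J{ty}$, a constant
$\hat a:\Pi\Theta.\J{ty}$. A base type $P=a\,\vec N$ is then named by the
object $\hat P=\hat a\,\vec N$. This creates no new objects of the old
types. From now on $\Sigma$ denotes the enlarged signature.

The types of the variables in canonical objects are instances of finitely
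many \emph{templates} $H=(\Theta_H;B_H)$, where $B_H$ is a type in the
context $\Theta_H$. Templates form a forest. Each constant $c:B$ of $\Sigma$
has a root template $H_c=(\cdot;B)$. If
$B_H=\Pi x_1{:}A_1\ldots\Pi x_k{:}A_k.P_H$, then $H$ has the $k$ children
\[
H_j=(\Theta_H,x_1{:}A_1,\ldots,x_{j-1}{:}A_{j-1};\ A_j).
\]
Leaves have height $0$. Different nodes count as different templates even if
their types coincide.

We add a family of \emph{entries}, with one constructor of type
$\Pi\Theta_H.B_H\to\J{entry}$ for each $H$. We write its applications as
$[H,\theta,h]$, where $h:B_H[\theta]$. We add a family of \emph{values},
with one constructor for each family $a$ of $\Sigma$. This constructor takes
indices $\vec N$ and an object $M:a\,\vec N$, and we write the result as
$\val M$. An \emph{environment} is a list of entries. The environment $L_0$
lists the entries $[H_c,\cdot,c]$ for all the constants of $\Sigma$.

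The following notation is used throughout. Given $H$, $\theta$ and objects
$\vec x$ of the argument types of $B_H[\theta]$, the \emph{argument entries}
are
\[
e_j=[H_j,(\theta,x_1,\ldots,x_{j-1}),x_j],
\]
and $\vec e\cons L$ stands for $e_k\cons\cdots\cons e_1\cons L$. The
environment $\Env(H,\theta)$ lists the components of $\theta$. It is $L_0$
for a root, and
\[
\Env(H_j,(\theta,x_1,\ldots,x_{j-1}))
  =e_{j-1}\cons\cdots\cons e_1\cons\Env(H,\theta).
\]

Finally, we add families $\J{lvl}(e,s)$ and $\J{loc}(e)$, where $e$ is an
entry and $s$ is a number. The first has one constructor for each entry of
$L_0$, which assigns to it the number of entries that follow it. The second
has no constructors. We use four kinds of block schemas:
\[
\begin{array}{ll}
\text{plain:}&\J{some}\ \Theta_H\ \J{block}\ y{:}B_H\\
\text{level:}&\J{some}\ \Theta_H,s{:}\J{num}\ \J{block}\ y{:}B_H,\
   u{:}\J{lvl}([H,\Theta_H,y],s)\\
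\text{local:}&\J{some}\ \Theta_H\ \J{block}\ y{:}B_H,\
   u{:}\J{loc}([H,\Theta_H,y])\\
\text{bare:}&\J{some}\ e{:}\J{entry}\ \J{block}\ u{:}\J{loc}(e).
\end{array}
\]
Unless another world is named, assertions in this section and the next are
made in the world containing all these schemas. By subordination, numbers
and arithmetical facts depend on no block variables. We can therefore obtain
them under blocks and use them outside. Likewise, objects of $\Sigma$,
entries, values and environments do not depend on $\J{lvl}$ or $\J{loc}$
assumptions.

\subsection{Evaluating Codes}

We use a coding $\tup{\cdots}$ of sequences in which every component is
smaller than the code. An object $h\,M_1\ldots M_k$ has the code
$\tup{i,m_1,\ldots,m_k}$, where $i$ is the position of $h$ in the
environment. An argument with $l$ leading abstractions and a body with code
$n$ has the code $\tup{l,n}$.

Figure~\ref{fig:ev} defines the families that we need. Each line stands for
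a constructor whose free variables are $\Pi$-bound, and a line that mentions
$H$ stands for one constructor for each template. In these lines $k$ is the
number of children of $H$.

\begin{figure}[t]
\[
\begin{array}{r@{\ }c@{\ }l}
\J{at}(e\cons L,0,e)&&\\
\J{at}(e'\cons L,i+1,e)&\Leftarrow&\J{at}(L,i,e)\\[5pt]
\J{ev}(L,\tup{i,m_1,\ldots,m_k},\val{h\,\vec x})&\Leftarrow&
  \J{at}(L,i,[H,\theta,h]),\ \J{abs}(L,m_1,e_1),\ldots,\J{abs}(L,m_k,e_k)\\
\J{abs}(L,\tup{k,n},[H,\theta,h])&\Leftarrow&
  \Pi\vec x.\,\J{ev}(\vec e\cons L,n,\val{h\,\vec x})\\[5pt]
\J{item}_r(L,\J{var}\,j,e)&\Leftarrow&\J{at}(L,j,e)\\
\J{item}_r(L,\J{lam}\,m,[H,\theta,h])&\Leftarrow&\J{abs}(L,m,[H,\theta,h])
  \qquad\text{(for $H$ of height less than $r$)}\\[5pt]
\J{sub}_r(L,{\uparrow^0},L)&&\\
\J{sub}_r(e\cons L',{\uparrow^{s+1}},L)&\Leftarrow&\J{sub}_r(L',{\uparrow^s},L)\\
\J{sub}_r(L',u\cdot\sigma,e\cons L)&\Leftarrow&
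  \J{item}_r(L',u,e),\ \J{sub}_r(L',\sigma,L)
\end{array}
\]
\caption{Evaluation of codes and of substitutions}
\label{fig:ev}
\end{figure}

Substitutions are coded in the style of \cite{accl}. A substitution is a
shift $\uparrow^s$ or has the form $u\cdot\sigma$, where the \emph{item} $u$
is $\J{var}\,j$ or $\J{lam}\,m$. We put ${\uparrow^s}(i)=\J{var}\,(i+s)$,
$(u\cdot\sigma)(0)=u$ and $(u\cdot\sigma)(i+1)=\sigma(i)$. Fix a number $R$
greater than the height of every template. For $r\leq R$, writing $m'_j$ for
$m_j[\sigma]_r$, define
\begin{align*}
\tup{l,n}[\sigma]_r&=\tup{l,n[{\Uparrow^l}\sigma]_r}
   &&\text{for argument codes,}\\
\tup{i,\vec m}[\sigma]_r&=\tup{j,m'_1,\ldots,m'_k}
   &&\text{if }\sigma(i)=\J{var}\,j,\\
\tup{i,\vec m}[\sigma]_r&=
   n[\J{lam}\,m'_k\cdots\J{lam}\,m'_1\cdot{\uparrow^0}]_{r-1}
   &&\text{if }\sigma(i)=\J{lam}\,\tup{k,n}\text{ and }r>0.
\end{align*}
The result is $0$ in all other cases. Here
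${\Uparrow}\sigma=\J{var}\,0\cdot\sigma^+$, and the weakening $\sigma^+$
replaces $\uparrow^s$ by $\uparrow^{s+1}$, $\J{var}\,j$ by
$\J{var}\,(j+1)$, and $\J{lam}\,m$ by $\J{lam}\,(m[\uparrow^1]_0)$. The
function for $r=0$ is defined first, on substitutions without $\J{lam}$
items. Each function is given by course-of-values recursion with
substitution in a parameter, and so is primitive recursive. We omit the
subscript $r$ when it is $R$.

We call an assertion \emph{derivable} if it has a simple totality proof.
Recursion on the first derivation shows that $\J{at}$ is functional in its
last argument. The next two lemmas give the corresponding basic properties
of $\J{ev}$. Whenever we split an object of this family its value index is a
variable, so the term $h\,\vec x$ causes no difficulty for unification.

\begin{lemma}\label{lem:det}
The assertion $\J{ev}(L,n,v),\J{ev}(L,n,v')\To v=v'$ is derivable.
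\end{lemma}
\begin{proof}
We use recursion on $n$. Split both derivations. By arithmetic they have the
same $i$ and the same $m_j$. Since $\J{at}$ is functional, their head
entries are equal, and splitting this equality identifies $H$, $\theta$ and
$h$. It remains to identify the arguments $\vec x$ and $\vec x\,'$, which we
do from left to right.

Suppose that the arguments before the $j$-th have been identified. Then
$x_j$ and $x'_j$ have the same type $\Pi\vec y.P$. Splitting the two
$\J{abs}$ premises gives evaluations of one smaller code, in one
environment, to $\val{x_j\,\vec y}$ and to $\val{x'_j\,\vec y}$. A recursive
call under plain blocks for $\vec y$ yields an object of type
$\Pi\vec y.\,\val{x_j\,\vec y}=\val{x'_j\,\vec y}$. We split it. The indices
on the two sides are identical, and the pattern equation
$x_j\,\vec y=x'_j\,\vec y$ identifies $x_j$ with $x'_j$.
\end{proof}

\begin{lemma}\label{lem:sub}
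For every $r\leq R$, the following are derivable:
\begin{enumerate}
\item $\J{sub}_r(L',\sigma,L)\To\J{sub}_r(e\cons L',\sigma^+,L)$;
\item $\J{sub}_r(L',\sigma,L),\J{at}(L,i,e)\To\J{item}_r(L',\sigma(i),e)$;
\item $\J{sub}_r(L',\sigma,L),\J{ev}(L,n,v)\To\J{ev}(L',n[\sigma]_r,v)$, and
  likewise for $\J{abs}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the assertions in order of increasing $r$. The first two use
recursion on the derivation of $\J{sub}_r$. In (1), a shift is treated by
the second rule for $\J{sub}_r$, and a $\J{var}$ item by the second rule for
$\J{at}$. A $\J{lam}$ item occurs only when $r>0$, and is treated by (3) for
$r=0$ with the substitution $\uparrow^1$. In (2), the identity case is
immediate and a shift adds one to the position. In the last case we split
the derivation of $\J{at}$ and either return the first item or make a
recursive call.

For (3) we use recursion on $n$. Split the evaluation, so that
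$n=\tup{i,\vec m}$, $v=\val{h\,\vec x}$ and the head entry is
$e=[H,\theta,h]$. Consider a premise $\J{abs}(L,m_j,e_j)$. Splitting it
gives $m_j=\tup{l,n_j}$ and an object of type
$\Pi\vec y.\,\J{ev}(\vec d\cons L,n_j,\val{x_j\,\vec y})$, where $\vec d$
are the argument entries for $\vec y$. Under plain blocks for $\vec y$, $l$
uses of (1), each followed by adding the item $\J{var}\,0$, give
$\J{sub}_r(\vec d\cons L',{\Uparrow^l}\sigma,\vec d\cons L)$. A recursive
call at $n_j$ then gives
\[
\J{abs}(L',m'_j,e_j),\qquad\text{where }m'_j=m_j[\sigma]_r.\tag{i}
\]
Now call (2) and split the resulting item.

\case{The item is $\J{var}\,i'$.} We have $\J{at}(L',i',e)$, and the rule
for $\J{ev}$ applied to this and (i) gives the witness.

\case{The item is $\J{lam}\,\tup{k,n'}$.} Then $H$ has height less than $r$,
and we have $\J{abs}(L',\tup{k,n'},e)$. We split this object and apply its
premise to the actual arguments $\vec x$, obtaining
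$\J{ev}(\vec e\cons L',n',\val{h\,\vec x})$. The children of $H$ have height
less than $r-1$, so (i) gives
\[
\J{sub}_{r-1}(L',\ \J{lam}\,m'_k\cdots\J{lam}\,m'_1\cdot{\uparrow^0},\
\vec e\cons L').
\]
We conclude by (3) for $r-1$.

\smallskip
The assertion for $\J{abs}$ follows from the one for $\J{ev}$ by the
argument that gave (i).
\end{proof}

We use this lemma to evaluate instances of the types in the signature. Let
$N$ be a particular object of base type, and let $L$ be an explicit list
with an entry for each constant and each free variable. Write $\code N$ for
the code of $N$ relative to $L$. An induction on $N$, made outside the
calculus, constructs an LF object of type $\J{ev}(L,\code N,\val N)$: we
locate the head in $L$ and apply the rules for $\J{ev}$ and $\J{abs}$ for
its template. Let $p_H$ be the code of $\hat P_H$ relative to
$\vec e\cons\Env(H,\Theta_H)$. Instantiating the object just constructed and
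calling Lemma~\ref{lem:sub}(3), we find that
\begin{equation}\label{eq:inst}
\J{sub}(L,\sigma,\vec e\cons\Env(H,\theta))\ \To\
\J{ev}(L,p_H[\sigma],\val{\hat P_H[\theta,\vec x]})
\end{equation}
is derivable for every $H$.

\subsection{Finding the Code of an Object}

We next show that every closed object is the value of a code. A direct
recursion would need the invariant that every variable of the implicit
context occurs in the current environment, and a world cannot express this.
We adapt Crary's method \cite{crary} of moving assumptions into an explicit
context one at a time.

Dependent types create an obstacle here. An inner bound variable may have a
type that mentions an outer one, so the two binders cannot be exchanged. We
therefore leave the variables in place and discharge only their $\J{loc}$
assumptions, on which no type of $\Sigma$ depends. The following rules say
that every head in an object is either in $L$ or has such an assumption. The
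number $d$ bounds the depth of the object.
\[
\begin{array}{r@{\ }c@{\ }l}
\J{mem}(L,e)&\Leftarrow&\J{at}(L,i,e)\\
\J{mem}(L,e)&\Leftarrow&\J{loc}(e)\\
\J{sc}(L,d,\val{h\,\vec x})&\Leftarrow&\J{mem}(L,[H,\theta,h]),\
   \ar{d_j<d}\text{ and }\J{sa}(L,d_j,e_j)\text{ for }1\leq j\leq k\\
\J{sa}(L,d,[H,\theta,h])&\Leftarrow&
   \Pi\vec x.\,\J{loc}(e_1)\to\cdots\to\J{loc}(e_k)\to
   \J{sc}(L,d,\val{h\,\vec x})
\end{array}
\]

\begin{lemma}\label{lem:code}
The following are derivable:
\begin{enumerate}
\item $\forall\vec z\,\forall x{:}a\,\vec z.\ \exists d.\,\J{sc}(L_0,d,\val x)$,
  for each family $a$ of $\Sigma$, in the world of local blocks;
\item $(\J{loc}(e)\to\J{sc}(L,d,v))\To\J{sc}(e\cons L,d,v)$;
\item $\J{sc}(L,d,v)\To\exists n.\,\J{ev}(L,n,v)$, in the world of plain
  blocks.
\end{enumerate}
Hence $\forall\vec z\,\forall x{:}a\,\vec z.\ \exists n.\,\J{ev}(L_0,n,\val x)$
is derivable in the closed world.
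\end{lemma}
\begin{proof}
The assertions in (1) form a group with $x$ as the designated input. Split
$x$. Since $\vec z$ are distinct variables, unification succeeds and gives
$x=h\,\vec x$. If $h$ is a constant, its entry is in $L_0$. Otherwise $h$
belongs to a local block, which supplies a template, its instantiation and a
$\J{loc}$ assumption. In both cases we have the $\J{mem}$ premise. For each
argument $x_j:\Pi\vec y.P$, make a recursive call on $x_j\,\vec y$ under
local blocks for $\vec y$. After reordering its abstractions, the output is
the premise for $\J{sa}(L_0,d_j,e_j)$. We take $d$ greater than all the
$d_j$.

For (2), we first derive
$(\J{loc}(e)\to\J{mem}(L,e'))\To\J{mem}(e\cons L,e')$. Split the input. In
the case of the first rule, the premise $\J{at}(L,i,e')$ does not depend on
the assumption, by subordination, and we use position $i+1$. In the case of
the second rule we split the premise, which has type
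$\J{loc}(e)\to\J{loc}(e')$. If its head is the bound variable, then $e'$ is
$e$ and we use position $0$. Otherwise its head is a marked variable of type
$\J{loc}(e')$, and we use the second rule again.

Now use recursion on $d$ and split the input of (2). Only the $\J{mem}$ and
$\J{sa}$ premises can depend on the assumption $\J{loc}(e)$. We have just
dealt with the former. Splitting one of the latter gives
\[
D:\J{loc}(e)\to\Pi\vec y.\,\J{loc}(e'_1)\to\cdots\to\J{loc}(e'_l)\to
\J{sc}(L,d_j,\val{x_j\,\vec y}),
\]
where $e'_1,\ldots,e'_l$ are the argument entries for $\vec y$. Under plain
blocks for $\vec y$ and bare blocks $u_i:\J{loc}(e'_i)$, make a recursive
call on $\lambda u.\,D\,u\,\vec y\,\vec u$. Its output is the premise for
$\J{sa}(e\cons L,d_j,e_j)$. The rule for $\J{sc}$ completes the case.

For (3), use recursion on $d$ and split the input and its $\J{mem}$ premise.
In the world of plain blocks an object of family $\J{loc}$ has no possible
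head, so we obtain $\J{at}(L,i,[H,\theta,h])$. Split the $j$-th $\J{sa}$
premise. Under plain blocks for $\vec y$, it provides an object of type
\[
\J{loc}(e'_1)\to\cdots\to\J{loc}(e'_l)\to\J{sc}(L,d_j,\val{x_j\,\vec y}).
\]
Call (2) for $e'_1,\ldots,e'_l$ in turn, each time under bare blocks for the
assumptions that remain. This gives
$\J{sc}(\vec e\,'\cons L,d_j,\val{x_j\,\vec y})$ under the plain blocks
alone, with the same bound $d_j<d$. A recursive call yields a code $n_j$ and
the premise for $\J{abs}(L,\tup{l,n_j},e_j)$. We conclude by the rule for
$\J{ev}$.

The final assertion follows by calling (1) and then (3), since the empty
world is contained in both of their worlds.
\end{proof}

\section{Translating Typing Judgments}
\label{sec:typing}

We now show, again by totality proofs, that a code is accepted by the
arithmetical type checker exactly when it has a value.

\subsection{Type Checking on Codes}

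It is convenient to let the checker represent the type $B_H[\sigma]$ by the
pair $(H,\sigma)$. A context $G$ is a list of such pairs. Given
$(H,\sigma)$ and items $u_1,\ldots,u_k$, we write $\sigma_j$ for
$u_j\cdots u_1\cdot\sigma$.

The operation $\mathit{open}(G,H,\sigma)=(G',p')$ enters the $k$ binders of
$B_H[\sigma]$. Let $\tau$ be $\sigma$ weakened $k$ times, and form the
$\tau_j$ with the items $u_j=\J{var}\,(k-j)$. Then $G'$ consists of
$(H_k,\tau_{k-1}),\ldots,(H_1,\tau_0)$ followed by $G$ with every
substitution weakened $k$ times, and $p'=p_H[\tau_k]$.

The predicate $G\vdash n:p$ holds just when all the following are true:
\begin{itemize}
\item $n=\tup{i,m_1,\ldots,m_k}$ and $G(i)=(H,\sigma)$, where $H$ has $k$
  children;
\item with the items $u_j=\J{lam}\,m_j$, each $m_j$ has the form
  $\tup{l,n_j}$, where $l$ is the number of children of $H_j$, and
  $G'\vdash n_j:p'$ for $(G',p')=\mathit{open}(G,H_j,\sigma_{j-1})$;
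\item $p=p_H[\sigma_k]$.
\end{itemize}
This predicate is primitive recursive. The initial context $G_0$ lists the
pairs $(H_c,\uparrow^0)$ in the order of $L_0$.

These clauses are the application and abstraction rules of canonical LF,
with substitution into a $\Pi$-type delayed until its target is reached. An
argument enters a substitution only after it has been checked, so the
composition law for substitutions applies and shows that the delay does not
change the outcome. This law is among the properties available in $\PRA$.
We may therefore take $G_0\vdash n:\code{\hat P}$ as the arithmetization of
the statement that $n$ codes a closed object of type $P$.

The rules in Figure~\ref{fig:fit} connect the checker with environments. We
abbreviate $\J{fits}(L,L,G)$ to $\J{fits}(L,G)$. The judgment $\J{gen}(L,s)$
ensures that $L$ lists $s$ distinct constants and variables. Both
$\J{fits}(L_0,G_0)$ and $\J{gen}(L_0,|L_0|)$ have explicit inhabitants.

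\begin{figure}[t]
\[
\begin{array}{r@{\ }c@{\ }l}
\J{fit}(L,[H,\theta,h],(H,\sigma))&\Leftarrow&\J{sub}(L,\sigma,\Env(H,\theta))\\
\J{fits}(L,\mathit{nil},\mathit{nil})&&\\
\J{fits}(L,e\cons L',c\cons G)&\Leftarrow&\J{fit}(L,e,c),\ \J{fits}(L,L',G)\\[5pt]
\J{gen}(\mathit{nil},0)&&\\
\J{gen}(e\cons L,s+1)&\Leftarrow&\J{lvl}(e,s),\ \J{gen}(L,s)\\[5pt]
\J{typeof}(\val x,\val{\hat a\,\vec z})&&
   \text{(for each family $a$ of $\Sigma$, with $x:a\,\vec z$)}
\end{array}
\]
\caption{Relating environments and values to their types}
\label{fig:fit}
\end{figure}

\begin{lemma}\label{lem:fit}
The following are derivable:
\begin{enumerate}
\item $\J{fits}(L,G),\ar{i<|G|}\To\exists e.\,\J{at}(L,i,e)$, and\\
  $\J{fits}(L,G),\J{at}(L,i,e)\To\ar{i<|G|},\J{fit}(L,e,G(i))$;
\item for each $H$, with inputs $\theta$ and $\vec x$ and with
  $(G',p')=\mathit{open}(G,H,\sigma)$,
  \[
  \J{fits}(L,G),\J{sub}(L,\sigma,\Env(H,\theta))\To
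  \J{fits}(\vec e\cons L,G'),\
  \J{ev}(\vec e\cons L,p',\val{\hat P_H[\theta,\vec x]});
  \]
\item $\J{typeof}(v,t),\J{typeof}(v,t')\To t=t'$;
\item for each family $a$ of $\Sigma$,
  \[
  \J{ev}(L,n,v),\J{typeof}(v,t),t=\val{\hat a\,\vec z}\To
  \exists x{:}a\,\vec z.\ \J{ev}(L,n,\val x).
  \]
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), generalize to $\J{fits}(L,L',G)$ with positions taken in $L'$, and
use recursion on this derivation.

For (2), a recursion on $\J{fits}$ that uses Lemma~\ref{lem:sub}(1) shows
that the old entries fit the weakened pairs in the environment
$\vec e\cons L$. The same lemma gives
$\J{sub}(\vec e\cons L,\tau,\Env(H,\theta))$. The entry $e_j$ is at position
$k-j$ of $\vec e\cons L$. Hence, for $0\leq j\leq k$, we have
\[
\J{sub}(\vec e\cons L,\ \tau_j,\ e_j\cons\cdots\cons e_1\cons\Env(H,\theta)).
\]
For $j<k$ this says that $e_{j+1}$ fits $(H_{j+1},\tau_j)$. For $j=k$ it
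gives the required evaluation by (\ref{eq:inst}).

Assertions (3) and (4) follow by splitting the $\J{typeof}$ and equality
inputs. All the equations that arise are patterns.
\end{proof}

\subsection{From Codes Back to LF Objects}

The next lemma builds an LF object from a code that the checker accepts.

\begin{lemma}\label{lem:decode}
The following is derivable:
\[
\J{fits}(L,G),\ar{G\vdash n:p}\To
\exists v,t.\ \J{ev}(L,n,v),\ \J{ev}(L,p,t),\ \J{typeof}(v,t).
\]
\end{lemma}
\begin{proof}
We use recursion on $n$. By arithmetic, the first component $i$ of $n$ is a
position in $G$. Call Lemma~\ref{lem:fit}(1) and split the resulting
$\J{fit}$. We obtain $\J{at}(L,i,[H,\theta,h])$, $G(i)=(H,\sigma)$ and
$\J{sub}(L,\sigma,\Env(H,\theta))$. By arithmetic again,
$n=\tup{i,m_1,\ldots,m_k}$, where $k$ is the number of children of $H$.

We construct arguments $x_1,\ldots,x_k$ with $\J{abs}(L,m_j,e_j)$, from left
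to right. Suppose that those before the $j$-th are available. The last rule
for $\J{sub}$ gives
\[
\J{sub}(L,\sigma_{j-1},\Env(H_j,(\theta,x_1,\ldots,x_{j-1}))).
\]
Let $\Pi\vec y.P$ be the type required of $x_j$. Let $m_j=\tup{l,n_j}$ and
$(G',p')=\mathit{open}(G,H_j,\sigma_{j-1})$, and let $L'$ be $L$ extended
with the argument entries for $\vec y$. We make four calls under plain
blocks for $\vec y$.
\begin{enumerate}
\item Lemma~\ref{lem:fit}(2) for $H_j$ gives $\J{fits}(L',G')$ and
  $\J{ev}(L',p',\val{\hat P})$.
\item Since $G'\vdash n_j:p'$, a recursive call gives $\J{ev}(L',n_j,v')$,
  $\J{ev}(L',p',t')$ and $\J{typeof}(v',t')$.
\item Lemma~\ref{lem:det} gives $t'=\val{\hat P}$.
\item Lemma~\ref{lem:fit}(4) gives an $x:P$ with $\J{ev}(L',n_j,\val x)$.
\end{enumerate}
Abstracted over $\vec y$, the outputs of the last call are the object $x_j$
and the premise for $\J{abs}(L,m_j,e_j)$.

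Finally, take $v=\val{h\,\vec x}$ and $t=\val{\hat P_H[\theta,\vec x]}$. The
rules give $\J{ev}(L,n,v)$ and $\J{typeof}(v,t)$. Since $p=p_H[\sigma_k]$,
we get $\J{ev}(L,p,t)$ from (\ref{eq:inst}).
\end{proof}

\subsection{From LF Objects to Well-Typed Codes}

The checker compares codes of types, whereas LF typing tells us only that
the types themselves agree. We therefore need to know that a value
determines its code. This holds in environments of distinct variables and
constants.

\begin{lemma}\label{lem:inj}
The assertion
$\J{gen}(L,s),\J{ev}(L,n,v),\J{ev}(L,n',v'),v=v'\To\ar{n=n'}$ is derivable.
\end{lemma}
\begin{proof}
Recursion on $\J{at}$ first gives the auxiliary assertion
\[
\J{gen}(L,s),\J{at}(L,i,e)\To\exists q.\ \ar{q+i+1=s},\ \J{lvl}(e,q).
\]
Now use recursion on $n$ and split both evaluations. Let their heads be
$[H,\theta,h]$ at position $i$ and $[H',\theta',h']$ at position $i'$. The
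last input has become $\val{h\,\vec x}=\val{h'\,\vec x\,'}$, which cannot
yet be split because it is not a pattern equation. We call the auxiliary
assertion for both heads, obtaining levels $q$ and $q'$, and split the two
$\J{lvl}$ objects. Each of $h$ and $h'$ thereby becomes a constant or the
variable of a marked level block.

We can now split the equality, postponing the equations between indices.
Different constants clash, as do a constant and a marked variable, and
variables from different schemas. In the remaining cases the heads are the
same constant, or their blocks are identified. In both cases $H$, $\theta$
and $q$ agree with $H'$, $\theta'$ and $q'$. The equations $x_j=x'_j$ are
between variables. Once they are solved, the postponed equations have
identical sides. Arithmetic gives $i=i'$.

For each $j$, splitting the two $\J{abs}$ premises gives argument codes
$\tup{l,n_j}$ and $\tup{l,n'_j}$, whose bodies evaluate to
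$\val{x_j\,\vec y}$ in the same environment $L'$. Under level blocks for
$\vec y$, with the levels $s,\ldots,s+l-1$, we have $\J{gen}(L',s+l)$. A
recursive call gives $n_j=n'_j$. Hence $n=n'$.
\end{proof}

\begin{lemma}\label{lem:encode}
The following is derivable:
\[
\J{gen}(L,s),\J{fits}(L,G),\J{ev}(L,n,v)\To
\exists p,t.\ \ar{G\vdash n:p},\ \J{ev}(L,p,t),\ \J{typeof}(v,t).
\]
\end{lemma}
\begin{proof}
We use recursion on $n$. Split the evaluation, so that $n=\tup{i,\vec m}$
and $v=\val{h\,\vec x}$, with head entry $[H,\theta,h]$.
Lemma~\ref{lem:fit}(1) and a split give $G(i)=(H,\sigma)$ and
$\J{sub}(L,\sigma,\Env(H,\theta))$. The $\J{abs}$ premises extend this to
$\J{sub}(L,\sigma_j,e_j\cons\cdots\cons e_1\cons\Env(H,\theta))$ for every
$j\leq k$.

Fix $j$. Let $x_j$ have the type $\Pi\vec y.P$, and let
$(G',p')=\mathit{open}(G,H_j,\sigma_{j-1})$. Splitting the $j$-th premise
gives $m_j=\tup{l,n_j}$ and
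$\Pi\vec y.\,\J{ev}(L',n_j,\val{x_j\,\vec y})$. We work under level blocks
for $\vec y$ with the levels $s,\ldots,s+l-1$, so that $\J{gen}(L',s+l)$
holds. Lemma~\ref{lem:fit}(2) gives $\J{fits}(L',G')$ and
$\J{ev}(L',p',\val{\hat P})$. A recursive call gives
\[
\ar{G'\vdash n_j:p''},\qquad\J{ev}(L',p'',t'),\qquad
\J{typeof}(\val{x_j\,\vec y},t').
\]
By Lemma~\ref{lem:fit}(3) we have $t'=\val{\hat P}$, and so $p''=p'$ by
Lemma~\ref{lem:inj}. Thus $G'\vdash n_j:p'$. Being arithmetical, this fact
is available outside the blocks.

Having shown this for all $j$, we obtain $G\vdash n:p$ for
$p=p_H[\sigma_k]$ by arithmetic. We take
$t=\val{\hat P_H[\theta,\vec x]}$ and conclude by (\ref{eq:inst}).
\end{proof}

\section{The Strength of Totality Checking}
\label{sec:main}

We can now combine the translations of the preceding sections.

\subsection{Closed-World Assertions}

\begin{theorem}\label{thm:main}
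Let $\Sigma$ be any LF signature, and let $\A$ be a closed-world assertion
over $\Sigma$.
\begin{enumerate}
\item $\A$ has a totality proof if and only if $\IS$ proves $\A^\sharp$.
\item $\A$ has a simple totality proof if and only if $\PRA$ proves
  $\A^\sharp$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implications from left to right are given by Theorem~\ref{thm:sound}.

For the converse, let $\A$ be $\forall\Delta.\exists\Delta'$. Before
carrying out the constructions of Section~\ref{sec:codes}, add families
$a:\mathit{Type}$ and $b:a\to\mathit{Type}$ with the constructors
\[
\J{in}:\Pi\Delta.\,a,\qquad
\J{out}:\Pi\Delta.\Pi\Delta'.\,b\,(\J{in}\,\Delta).
\]
In $\PRA$, the arithmetization of $\forall x{:}a.\exists y{:}b\,x$ is
equivalent to $\A^\sharp$. Moreover, $\A$ follows from this assertion by a
call, a split of its output and a witness. It is therefore enough to prove
this assertion. Its arithmetization is
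\[
\forall n\,\exists m\,
\bigl(G_0\vdash n:\code{\hat a}\ \to\ G_0\vdash m:q(n)\bigr),\tag{ii}
\]
where $q(n)=\tup{i_b,\tup{0,n}}$ and $i_b$ is the position of $\hat b$ in
$L_0$.

Let $x:a$ be the input. Lemma~\ref{lem:code} gives an $n$ with
$\J{ev}(L_0,n,\val x)$. Lemma~\ref{lem:encode} gives $G_0\vdash n:p$, where
$p$ evaluates to some $t$ with $\J{typeof}(\val x,t)$. By
Lemma~\ref{lem:fit}(3), $t=\val{\hat a}$. The code $\code{\hat a}$ has this
value too, so $p=\code{\hat a}$ by Lemma~\ref{lem:inj}.

Lemma~\ref{lem:pitwo}, applied to (ii), now gives an $m$ with
$G_0\vdash m:q(n)$. By Lemma~\ref{lem:decode} we have
\[
\J{ev}(L_0,m,v),\qquad\J{ev}(L_0,q(n),t'),\qquad\J{typeof}(v,t').
\]
From $\J{ev}(L_0,n,\val x)$, the rules for $\J{abs}$ and $\J{ev}$ construct
$\J{ev}(L_0,q(n),\val{\hat b\,x})$. Hence $t'=\val{\hat b\,x}$ by
Lemma~\ref{lem:det}, and Lemma~\ref{lem:fit}(4) gives the output $y:b\,x$.

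Every lemma used here has a simple totality proof, except possibly
Lemma~\ref{lem:pitwo}. That lemma has one as well when $\PRA$ proves (ii).
\end{proof}

The theorem lets us decide whether a totality proof exists without
constructing one. The arithmetical proof may use classical logic, nested
quantifiers, any primitive recursive representation of syntax, and explicit
relations between contexts. We record one positive and one negative
consequence.

\begin{corollary}
A closed-world assertion whose arithmetization is provable in the subsystem
$\mathrm{WKL}_0$ of second-order arithmetic has a simple totality proof.
\end{corollary}
\begin{proof}
Every $\Pi_2$ theorem of $\mathrm{WKL}_0$ is a theorem of $\PRA$
\cite[Section IX.3]{simpson}.
\end{proof}

Thus even uses of weak K\"onig's lemma can be removed in favour of totality
checking without lexicographic orders. The negative consequence needs only
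Theorem~\ref{thm:sound}, and confirms the limitation anticipated in
\cite{lpi,sarnat}.

\begin{corollary}
Consider an adequate LF encoding of G\"odel's system $T$ whose encoding of
typing derivations and decoding of numerals are primitive recursive. The
assertion that every closed term of numerical type evaluates to a numeral
has no totality proof.
\end{corollary}
\begin{proof}
Otherwise, a provably recursive function of $\IS$ would compute outputs from
inputs. Some closed term $t$ of $T$ defines $F_{\omega^\omega}$ \cite{sw}.
Applying our function to the typing derivation of $t\,\overline n$ and
decoding the result would show that $F_{\omega^\omega}$ is provably
recursive in $\IS$. But $F_{\omega^\omega}$ eventually dominates every such
function \cite{sw}.
\end{proof}

\subsection{Assertions in Open Worlds}

The lemmas in our proofs use open worlds, but Theorem~\ref{thm:main}
requires the final assertion to be closed. This requirement cannot be
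dropped.

\begin{proposition}
There is an assertion $\A$ in a nonempty world such that $\PRA$ proves
$\A^\sharp$ but $\A$ has no totality proof.
\end{proposition}
\begin{proof}
Take families $a$, $\J{root}:a\to\mathit{Type}$ and
$\J{edge}:a\to a\to\mathit{Type}$, with no constants. Let $W$ consist of
\[
\J{block}\ y{:}a,\ r{:}\J{root}\,y
\qquad\text{and}\qquad
\J{some}\ x{:}a\ \J{block}\ y{:}a,\ e{:}\J{edge}\,y\,x.
\]
Let $\A$ be $\forall y{:}a.\ \exists z{:}a,\ r{:}\J{root}\,z$. A $W$-context
in which $a$ is inhabited is nonempty. Its first block must be of the first
kind, because $a$ has no closed objects, and this block provides the
outputs. The argument is available in $\PRA$. However, $\A$ fails in the
loose context $y{:}a,\ e{:}\J{edge}\,y\,y$. By Theorem~\ref{thm:sound}, it
has no totality proof.
\end{proof}

The cause is that totality proofs cannot use the order of the implicit
context. We can make that order visible by restating the assertion. Given
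$\forall\Delta.\exists\Delta'$ in a world $W$, add families $\J{inst}$ and
$\J{sol}:\J{inst}\to\mathit{Type}$ with the following constructors, where
$\beta$ ranges over the schemas $\J{some}\ \Theta\ \J{block}\ \Xi$ of $W$:
\[
\begin{array}{l@{\qquad}l}
\J{stop}:\Pi\Delta.\,\J{inst}
 &\J{done}:\Pi\Delta.\Pi\Delta'.\,\J{sol}\,(\J{stop}\,\Delta)\\
\J{push}_\beta:\Pi\Theta.\,(\Pi\Xi.\J{inst})\to\J{inst}
 &\J{under}_\beta:\Pi\Theta.\Pi f.\,(\Pi\Xi.\,\J{sol}\,(f\,\Xi))\to
   \J{sol}\,(\J{push}_\beta\,\Theta\,f).
\end{array}
\]
By inversion, a closed object $x:\J{inst}$ is exactly a $W$-context together
with inputs in it, and an object of type $\J{sol}\,x$ is exactly a choice of
outputs. These correspondences are primitive recursive and can be verified in
$\PRA$. By Theorem~\ref{thm:main}, the closed-world assertion
$\forall x{:}\J{inst}.\exists y{:}\J{sol}\,x$ thus has a totality proof if
and only if $\IS$ proves the original assertion.

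\section{Conclusion}
\label{sec:conclusion}

We have characterized the closed-world assertions that can be proved in a
calculus of totality checking with regular worlds. Over any LF signature,
they are the assertions provable in $\IS$, and those with proofs that avoid
lexicographic orders are the ones provable in $\PRA$. For such assertions,
the restriction to $\forall\exists$ lemmas and implicit contexts affects how
a proof must be written but not whether one exists. An explicit logic of the
kind proposed in \cite{source} can establish further closed-world assertions
only by proving $\Pi_2$ sentences that $\IS$ does not.

Several questions remain. Our translation passes through arithmetical codes
and conservation theorems, and we give no bound on the size of the proofs it
produces. A direct translation from a fragment of the logic in \cite{logic},
built on the lemmas of Sections~\ref{sec:codes} and~\ref{sec:typing}, might
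be practical. It would also be useful to generate these lemmas as Twelf
code. This would require attention to the clauses that Twelf places inside
blocks for variables of higher type. Finally, we have no characterization of
the assertions that are provable in an open world as they stand.
Theorem~\ref{thm:sound} shows that any such characterization must take loose
contexts into account.

\end{document}
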